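# Learning by dilution in a deep network: the counting bound in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected network of sign units with random binary or Gaussian weights is trained only by removing bonds. It has a fixed number $L\ge2$ of hidden layers of width $N\to\infty$, a number $d$ of inputs with $\ln^3N\le d=o(N)$, and polylogarithmically many clamped inputs. For random $\pm1$ patterns and outputs, the capacity per bond at concentration $c$ is proved to equal the binary entropy of $c$. Every smaller load is stored without errors by an algorithm whose running time is linear in the number of bonds, up to logarithmic factors. With ten additional narrow layers and $d\le N^{1/8}$, a single random network reaches the same load for all sets of distinct $\pm1$ patterns and all outputs. In particular, a random network of fixed depth with $(1+\varepsilon)2^n$ bonds contains, with high probability, every Boolean function of $n$ variables as a subnetwork.

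## 1. Introduction

How many examples a network can store, and how many a fast algorithm can put into it, are two different questions. Statistical mechanics answers the first for many architectures [1]. When the adjustable variables are discrete, the second has proved much harder. The Ising perceptron has a predicted capacity of 0.83 examples per weight [2]. Polynomial algorithms exist at small loads [3], but none is known to approach this value. For a symmetric variant with narrow constraints, stable algorithms provably fail far below capacity [4].

López and Kinzel [5] studied a very restricted kind of discrete learning, modelled on the elimination of synapses in the developing brain. The weights are random and frozen, and the learner only decides which bonds to remove. Their replica calculation for the perceptron gives a maximal capacity of about 0.59 per bond, at a concentration $c\approx0.32$ of surviving bonds. Gaussian weights do worse than binary ones. Counting the possible dilutions would allow one example per bond, at $c=1/2$. They remarked that no known technique attains the calculated capacities, and they proposed applying dilution to multilayer networks.

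Deep networks trained in this way are now called strong lottery tickets [6]. The basic theorems emulate a given target network inside a random one that is larger by a polynomial or logarithmic factor [7, 8]. With freely adjustable weights, deep threshold networks store $p$ well separated patterns using $p$ weights up to logarithmic factors [9, 10]. A replica calculation gives one bit per weight for the Ising parity machine [11].

The closest rigorous result is that of Harel et al. [12]. They show that any $p$ consistent binary examples are fitted by some threshold network of depth 14 with $(1+o(1))p+\mathrm{poly}(d)$ weights in $\{0,1\}$, and by fewer weights if the outputs are unbalanced. This is stated as an existence theorem, and the thresholds and signs of the neurons are chosen freely.

Here we prove that, in wide networks, two hidden layers suffice for dilution of random weights to attain the counting bound. This holds at every concentration and for both weight distributions of [5]. Moreover, there is no gap between what can be stored and what can be stored quickly: any load below capacity is reached in nearly linear time.

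Section 2 defines the model and states the result for random examples. Section 3 analyses a small block of perceptrons. In section 4 the network is organized into many such blocks, which gives the algorithm. Section 5 treats arbitrary examples, and section 6 concludes.

## 2. The model and its capacity

The input layer has $d$ units carrying a pattern $\xi\in\{\pm1\}^d$ and $d_0$ units clamped to $+1$. It is followed by $L$ hidden layers of $N$ units and by one output unit. Consecutive layers are fully connected, and a unit takes the state

$$\sigma_j=\operatorname{sgn}\Big(\sum_i c_{ji}J_{ji}\sigma_i\Big),\qquad \operatorname{sgn}0=-1. \tag{1}$$

We call it *active* if $\sigma_j=+1$. The weights $J_{ji}$ are independent, and are either all uniform on $\{\pm1\}$ or all standard Gaussian. Only the *mask* $c_{ji}\in\{0,1\}$ may be chosen. In particular, thresholds have to be produced by dilution.

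Let $W$ be the total number of bonds. The *concentration* of a mask is $W^{-1}\sum c_{ji}$. A mask *stores* the examples $(\xi^\mu,s^\mu)$, $\mu=1,\dots,p$, if the output on $\xi^\mu$ equals $s^\mu$ for every $\mu$. "With high probability" means with probability tending to one as $N\to\infty$.

Take all $\xi_i^\mu$ and $s^\mu$ to be independent uniform signs. The capacity $\alpha_c(c)$ is the supremum of those $\alpha$ for which, for every $\varepsilon>0$, some mask of concentration within $\varepsilon$ of $c$ stores $\lfloor\alpha W\rfloor$ examples with high probability. Put

$$S(c)=-c\log_2c-(1-c)\log_2(1-c).$$

There are at most $2^{WS(c')}$ masks of concentration $c'$, and each stores the examples with probability $2^{-p}$. Summing over the at most $W+1$ values of $c'$ near $c$ gives the counting bound

$$\alpha_c(c)\le S(c). \tag{2}$$

**Theorem 1.** *Fix $L\ge2$, $0<c<1$ and $0<\varepsilon<S(c)$. Let $\ln^3N\le d=o(N)$ and $d_0=\lceil\ln^{10}N\rceil$. There is an algorithm which, given the weights and $p\le(S(c)-\varepsilon)W$ random examples, finds with high probability a mask that stores all of them and has concentration within $\varepsilon$ of $c$. It uses at most $W(\ln W)^C$ arithmetic operations and comparisons, where $C=C(c,\varepsilon,L)$. Consequently*

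$$\alpha_c(c)=S(c).$$

Note that $W=(1+o(1))(L-1)N^2$. The proof occupies the next two sections. As in [8], prescribed fields are produced from subset sums. A crude version is enough here.

**Lemma 1.** *With probability $1-e^{-\Omega(\sqrt m)}$, $m$ independent weights have the following property. In the binary case, every integer $t$ with $|t|\le m/10$ is a subset sum. In the Gaussian case, every real $t$ with $|t|\le m/10$ is within $m^{-1/3}$ of a subset sum. The subset is found in $O(m\ln m)$ steps.*

*Proof.* In the binary case each sign occurs at least $m/10$ times.

In the Gaussian case, by symmetry, take $t\ge0$. Standard tail bounds give three events with the stated probability: all weights are below $m^{1/4}$, the positive ones sum to more than $m/10$, and those in $(0,m^{-1/3})$ sum to more than $m^{1/4}$.

Go through the positive weights in decreasing order, adding each one unless the total would exceed $t$. Some weight is skipped; let $x$ be the last one. The remainder at that moment is below $x$, and all smaller positive weights still fit into it. Their sum is therefore below $m^{1/4}$, which forces $x<m^{-1/3}$. ∎

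## 3. A small block of perceptrons

A *block* consists of $K$ diluted perceptrons with $b$ common inputs. Their fields on a *word* $\zeta\in\{\pm1\}^b$ are $F_j(\zeta)=\sum_ic_{ji}J_{ji}\zeta_i$. Suppose a list of words is given, some of which are declared *targets*. We call the mask $(T,\Gamma)$-*admissible* if

$$\begin{aligned}
\max_jF_j(\zeta)&\ge T+2\Gamma&&\text{for every target,}\\
\max_jF_j(\zeta)&\le T-2\Gamma&&\text{for every other word of the list,}\\
\max_j|F_j(\mathbf 1)|&\le\Gamma,&&\text{where }\mathbf 1=(1,\dots,1).
\end{aligned} \tag{3}$$

**Proposition.** *Fix $0<c<1$ and $0<\varepsilon<S(c)$. For every sufficiently large $K$ there are constants $\tau>3\gamma>0$ such that the following holds as $b\to\infty$. Take $p_0=\lfloor(S(c)-\varepsilon)Kb\rfloor$ independent uniform words, each a target independently with probability $1/2$. With probability $1-e^{-\Omega(b)}$ there is a $(\tau\sqrt b,\gamma\sqrt b)$-admissible mask whose concentration is within $\varepsilon$ of $c$.*

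The threshold will be so high that each perceptron responds to a fraction of order $1/K$ of the words. As in the tribes function [13], different masks then respond almost independently. Following Frieze's device [14], a second moment bound combined with concentration gives a nearly correct mask. The next lemma removes the remaining errors.

### 3.1 Correcting fields with a few bonds

**Lemma 2.** *Let $A$ be an $r\times n$ matrix of independent uniform signs, with column $i$ multiplied by a fixed number in $[1/B,B]$. Let $n\to\infty$ with $1\le r/n=O(1)$, and put $\Lambda=\ln(er/n)$. With probability $1-e^{-\Omega(n)}$, for every $t\in\mathbb R^r$ with $\|t\|_2\le n/(8B)$ there is $x\in\{0,1\}^n$ with*

$$\|Ax-t\|_\infty\le C_B\sqrt{n\Lambda},$$

*where $C_B$ depends only on $B$.*

*Proof.* Write $A_i$ for the columns, and set

$$U(\lambda)=\sum_i(A_i\cdot\lambda)_+,\qquad V(\lambda)=\sum_i|A_i\cdot\lambda|.$$

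For a unit vector $\lambda$, the variables $A_i\cdot\lambda$ are independent, symmetric and sub-Gaussian. By Khintchine's inequality their absolute means lie between $1/(\sqrt2B)$ and $B$. Hence $U(\lambda)\ge n/(4B)$ and $V(\lambda)\le2Bn$, except with probability $2e^{-\kappa_0n}$, where $\kappa_0>0$ depends only on $B$.

Let $s=\lfloor\kappa n/\Lambda\rfloor$. For each support of size $s$, take a $1/(32B^2)$-net of the unit sphere. In total there are at most $(96B^2er/s)^s$ net points. This is below $e^{\kappa_0n/2}$ if $\kappa=\kappa(B)$ is small, so both estimates hold on all the nets. Since $V$ is a seminorm and $|U(\lambda)-U(\lambda')|\le V(\lambda-\lambda')$, every unit vector with at most $s$ nonzero entries satisfies $V\le4Bn$ and $U\ge n/(8B)$.

Split an arbitrary $\lambda$ into pieces $\lambda^0,\lambda^1,\dots$ of $s$ entries each, in order of decreasing modulus, as in compressed sensing [15]. Then $\sum_{a\ge1}\|\lambda^a\|_2\le\|\lambda\|_1/\sqrt s$, and so

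$$U(\lambda)\ge U(\lambda^0)-\sum_{a\ge1}V(\lambda^a)\ge\frac n{8B}\|\lambda\|_2-\frac{5Bn}{\sqrt s}\|\lambda\|_1 .$$

Now $U$ is the support function of the convex set $A[0,1]^n$. Therefore the sum of this set and the cube $(5Bn/\sqrt s)[-1,1]^r$ contains the Euclidean ball of radius $n/(8B)$. This proves the claim with $x\in[0,1]^n$.

It remains to round. Spencer's theorem [16] and the rounding theorem of Lovász, Spencer and Vesztergombi [17] give the following. If $r\ge n$ and the entries of $A$ lie in $[-B,B]$, then for each $x\in[0,1]^n$ there is $x'\in\{0,1\}^n$ with $\|A(x-x')\|_\infty=O(B\sqrt{n\Lambda})$. ∎

### 3.2 Candidate masks

We now prove the Proposition. Constants $C$ depend only on $c$ and $\varepsilon$, while the rates in $e^{-\Omega(b)}$ may also depend on $K$.

Choose $\varepsilon_1$ small in terms of $c$ and $\varepsilon$. Choose $B\ge1$ so that a weight is *moderate*, meaning $1/B\le|J|\le B$, with probability at least $1-\varepsilon_1/2$. Then take $K$ large and put

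$$k=\lfloor(1-\varepsilon_1)K\rfloor,\qquad \nu=\ln^{-5}k,\qquad Q=c(1-\varepsilon_1)\,\mathbb E[J^2\mid J\text{ moderate}].$$

Finally let $\rho\le k^{-3}$ be sufficiently small in terms of $k$, and let $b\to\infty$. We discard events of probability $e^{-\Omega(b)}$ without further comment.

Every perceptron has enough moderate weights to supply $m=\lfloor(1-\varepsilon_1)b\rfloor$ *principal* bonds and $n=\lfloor\nu b\rfloor$ *reserve* bonds. All its other bonds are removed. Until section 3.5 we use only the principal bonds of the first $k$ perceptrons. A mask of perceptron $j$ is identified with the vector $w_j=(c_{ji}J_{ji})_i$.

For each $j\le k$, the sum $c\sum J_{ji}^2$ over the principal bonds is within $\rho Qb/2$ of $Qb$. Keep these bonds independently with probability $c$. By Chebyshev's inequality, with probability at least $1/2$ the number kept is within $b^{2/3}$ of $cm$ and

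$$\big|\,\|w_j\|^2-Qb\,\big|\le\rho Qb. \tag{4}$$

Each such outcome has probability $2^{-mS(c)+o(b)}$, so there are at least $2^{mS(c)-o(b)}$ of them. A Hamming ball of radius $\varepsilon_1b$ contains at most $2^{S(\varepsilon_1)b}$ masks. Greedy selection therefore gives a list $\mathcal C_j$ of

$$M=\lceil2^{(S(c)-\varepsilon/4)b}\rceil$$

such masks, with mutual distances at least $\varepsilon_1b$. This choice uses only the moduli of the weights.

Let $\mathcal F$ be the set of tuples $w=(w_1,\dots,w_k)\in\prod_j\mathcal C_j$ with the following two properties for all $j\ne l$:

- $|w_j\cdot w_l|\le\rho Qb$ and $|w_j\cdot\mathbf 1|\le\rho b$;
- on the support of $w_j$, the product $J_{ji}J_{li}$ takes each sign at least $\varepsilon_1b$ times.

The signs of the weights are independent of their moduli. By Hoeffding's inequality, a given tuple violates these conditions with probability $e^{-\Omega(b)}$. By Markov's inequality we may assume $|\mathcal F|\ge M^k/2$. In sections 3.3 and 3.4 we fix such weights.

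Let $w,w'\in\mathcal F$. Then $\|w_j\pm w'_l\|^2\ge\varepsilon_1b/B^2$, unless $j=l$ and $w_j=w'_j$. For $j=l$ this follows from the Hamming distance, and for $j\ne l$ from the second property. Together with (4), it shows that the cosine $r_{jl}$ of the angle between the two vectors satisfies

$$|r_{jl}|\le1-\delta, \tag{5}$$

where $\delta\in(0,1/2]$ does not depend on $K$.

### 3.3 The second moment

Put $h_j=w_j\cdot\zeta/\sqrt{Qb}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a constant $u\in(1/4,1/2)$, to be fixed below, define $\theta_-<\theta_+$ by

$$\Phi(\theta_-)^k=u,\qquad\Phi(\theta_+)^k=1-u.$$

Both tails $1-\Phi(\theta_\pm)$ are of order $1/k$, and so is their difference. The usual Gaussian tail estimate gives

$$\theta_\pm^2\sim2\ln k,\qquad e^{-\theta_\pm^2}\le\frac{C\ln k}{k^2},\qquad\theta_+-\theta_-\ge\frac1{C\sqrt{\ln k}}. \tag{6}$$

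Let $G_w$ be the event that a random word is treated correctly by $w$. This means that it is a target and $\max_jh_j>\theta_+$, or that it is not a target and $\max_jh_j\le\theta_-$.

Take $w,w'\in\mathcal F$ that agree in $ak$ components, so that there are $(2-a)k$ different fields. If these were independent standard Gaussians, we would have $\mathbb P(G_w)=u$ and $\mathbb P(G_w\cap G_{w'})=u^2g_u(a)$, where

$$g_u(a)=\frac{u^{2-a}+2u-1+(1-u)^{2-a}}{2u^2}.$$

Here $g_u(0)=1$ and $g_{1/2}(a)=2^a$. Since $\partial_a\ln g_u(a)$ is jointly continuous, we can fix $u$ so close to $1/2$ that $g_u(a)\le2^{(1+\varepsilon_1)a}$ for all $a\in[0,1]$.

We next bound the error of this idealization. The number of fields is bounded as $b\to\infty$, and their coefficients are $O(b^{-1/2})$. The central limit theorem therefore replaces them by Gaussians of the same covariance, with an error $o(1)$ uniform in $w,w'$. By (4), normalizing the variances costs $O(k\rho\theta_+)\le1/k$.

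The normal comparison lemma [18, section 4.2] states that standard Gaussians $X_1,\dots,X_q$ with correlations $r_{ij}$ satisfy

$$\Big|\mathbb P(\max_iX_i\le\theta)-\Phi(\theta)^q\Big|\le\frac1{2\pi}\sum_{i<j}\frac{|r_{ij}|}{\sqrt{1-r_{ij}^2}}\,e^{-\theta^2/(1+|r_{ij}|)}. \tag{7}$$

Pairs inside one tuple have $|r|\le2\rho$ and contribute $O(1/k)$. The correlation matrix of $w'$ has norm at most $1+2k\rho\le2$, so $\sum_lr_{jl}^2\le2$ for every $j$. The pairs between the two tuples are of two kinds.

- For those with $|r_{jl}|\le1/\ln k$, the exponential in (7) is at most $Ck^{-2}\ln k$ by (6). Since $\sum_{j,l}|r_{jl}|\le k\sqrt{2k}$, they contribute at most $Ck^{-1/2}\ln k$.
- There are at most $2k\ln^2k$ others. By (5) and (6), each contributes at most $Ck^{-1-\delta/2}\ln k$.

For large $k$ all these errors are much smaller than $\eta=k^{-\delta/4}$. Thus

$$\mathbb P(G_w)\ge u(1-\eta),\qquad\mathbb P(G_w\cap G_{w'})\le u^2(1+\eta)\,2^{(1+\varepsilon_1)a}.$$

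Let $Z$ be the number of $w\in\mathcal F$ that treat all $p_0$ words correctly. Then $\mathbb EZ\ge\frac12M^k[u(1-\eta)]^{p_0}$. Summing the two-point bound over all pairs of tuples gives

$$\mathbb EZ^2\le M^{2k}\,[u^2(1+\eta)]^{p_0}\Big(1+\frac{2^{(1+\varepsilon_1)p_0/k}}M\Big)^k .$$

For small $\varepsilon_1$ the last factor is at most $2^k$. Hence, for large $b$,

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-4\eta p_0}. \tag{8}$$

### 3.4 Concentration of the ground state energy

Assign to word $\mu$ the energy

$$H_\mu(w)=1\{G_w\text{ fails}\}+1\{\text{not a target}\}\sum_{j\le k}(h_j-\theta_-)_+^2,$$

and put $Y=\min_{w\in\mathcal F}\sum_\mu H_\mu(w)$. Then $Y=0$ whenever $Z>0$. We claim that

$$\mathbb E\,e^{H_\mu(w)/8}\le C\qquad\text{for all }w\in\mathcal F. \tag{9}$$

The covariance of $h=(h_1,\dots,h_k)$ has norm at most 2. With an auxiliary standard Gaussian vector $g$,

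$$\mathbb Ee^{\|h\|^2/6}=\mathbb Ee^{g\cdot h/\sqrt3}\le\mathbb Ee^{\|g\|^2/3}=3^{k/2}.$$

So for fixed $k$ the variables $\exp\big(\sum_j(h_j-\theta_-)_+^2/8\big)$ are uniformly integrable. As $b\to\infty$ and $\rho\to0$, the vector $h$ converges in law to a standard Gaussian vector, along any sequence of tuples in $\mathcal F$. The limiting expectation is at most

$$\Big(1+\int_0^\infty e^{x^2/8}\varphi(\theta_-+x)\,dx\Big)^k\le\Big(1+\frac{\varphi(\theta_-)}{\theta_-}\Big)^k\le C.$$

This proves (9) for small $\rho$ and large $b$.

Let $Y_\mu$ be the minimum with word $\mu$ omitted, and let $w^{(\mu)}$ attain it. Then $0\le Y-Y_\mu\le H_\mu(w^{(\mu)})$, and $w^{(\mu)}$ is independent of word $\mu$.

Reveal the words, with their target labels, one at a time, and write $\mathbb E_\mu$ for the expectation given the first $\mu$. The martingale increments of $Y$ are $X_\mu-\mathbb E_{\mu-1}X_\mu$, where $X_\mu=\mathbb E_\mu(Y-Y_\mu)\ge0$. By (9) and Jensen's inequality, $\mathbb E_{\mu-1}e^{X_\mu/8}\le C$. The conditional moment generating function of each increment is therefore at most $e^{C\lambda^2}$ for $|\lambda|\le1/16$. It follows that

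$$\mathbb P(|Y-\mathbb EY|\ge xp_0)\le2e^{-x^2p_0/C}\qquad(0<x\le1).$$

Comparison with (8) shows that $\mathbb EY\le C\sqrt\eta\,p_0$. A second application gives, with probability $1-e^{-\Omega(b)}$,

$$Y\le C\sqrt\eta\,kb. \tag{10}$$

### 3.5 Removing the remaining errors

A fixed vector in one of the lists $\mathcal C_j$ has $h_j>\theta_+$ with probability at most $C/k$. There are $p_0\le2kb$ words and at most $k2^b$ such vectors. By Chernoff's bound, none of these vectors exceeds $\theta_+$ on more than $Cb$ words.

Take a minimizer $w$ of the energy. Discard perceptron $j$, removing all its bonds, if the sum of $(h_j-\theta_-)_+^2$ over the non-targets exceeds $\eta^{1/4}b$. By (10), at most $C\eta^{1/4}k$ perceptrons are discarded.

The number of targets on which no surviving perceptron exceeds $\theta_+$ is then at most $Y+C\eta^{1/4}kb\le C\eta^{1/4}kb$. Distribute them evenly over the $K-k\ge\varepsilon_1K$ unused perceptrons, whose principal bonds are removed. Each receives at most $C\eta^{1/4}b$ targets.

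Adjoin $\zeta^0=\mathbf 1$ to the words. For each perceptron that was not discarded, define a desired correction $t=(t_0,\dots,t_{p_0})$ as follows.

- For a surviving perceptron $j\le k$, put $t_\mu=-\sqrt{Qb}\,(h_j-\theta_-)_+$ on the non-targets, and $t_0=-w_j\cdot\mathbf 1$.
- For an unused perceptron, put $t_\mu=\sqrt{Qb}\,\theta_+$ on the targets it received.

All other entries are zero. In both cases, for large $k$,

$$\|t\|_2^2\le Cb^2(\eta^{1/4}\ln k+\rho^2)\le\Big(\frac n{8B}\Big)^2 .$$

The matrix $(J_{ji}\zeta_i^\mu)$, with $0\le\mu\le p_0$ and $i$ running over the reserve of perceptron $j$, has independent uniform signs. Lemma 2 holds for all $t$ at once, so it does not matter that $t$ depends on the words. Thus a subset of the reserve produces the correction $t$ with an error of at most $C\sqrt{\nu b\ln k}=C\sqrt b/\ln^2k$ in each entry.

Put

$$\tau=\tfrac12\sqrt Q\,(\theta_++\theta_-),\qquad\gamma=\tfrac16\sqrt Q\,(\theta_+-\theta_-),$$

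so that $\sqrt Q\,\theta_\pm=\tau\pm3\gamma$. By (6) the error is below $\gamma\sqrt b$, and all three conditions in (3) follow. The concentration differs from $c$ by at most $3\varepsilon_1+\nu+C\eta^{1/4}+o(1)<\varepsilon$. This proves the Proposition. ∎

## 4. A fast dilution algorithm

We cut the weight matrices into blocks so small that exhaustive search in each takes polylogarithmic time. The few blocks where the search fails are repaired by the Hebb-like rule of [5]. A small fraction of the units routes each pattern to its blocks.

Solving small pieces separately is familiar from circuit synthesis and concatenated coding [19]. Displaying a word on one group of units selected by an address is an idea used in [10]. Here the routing itself must be obtained by diluting random weights, without extra layers and without wasting a fixed fraction of the bonds.

### 4.1 Stores and keys

Fix $\varepsilon_0$ small in terms of $c$ and $\varepsilon$. Up to rounding, divide each hidden layer into a *main pool* of $(1-3\varepsilon_0)N$ units, an *auxiliary pool* of $\varepsilon_0N$ units, $\varepsilon_0N$ *constant units* and $\varepsilon_0N$ *service units*.

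Between layers $l$ and $l+1$, for $1\le l<L$, we place one *store* on each pool. A store with parameters $(b,K,n_1,n_2)$ has two kinds of units:

- $2^{n_1}$ groups of $b$ *rows* in layer $l$, labelled by $I\in\{\pm1\}^{n_1}$;
- $2^{n_2+1}$ groups of $K$ *columns* in layer $l+1$, labelled by $(y,t)\in\{\pm1\}\times\{\pm1\}^{n_2}$.

The bonds from one row group to one column group form a block. A unit may be a column of one store and a row of the next.

**Main store.** Take an integer $K_0\ge1/\varepsilon_0$ so large that the Proposition, with $\varepsilon_0$ in place of $\varepsilon$, applies to all $K\ge K_0$. For a large constant $A$, choose

$$K_0\le K\le2K_0,\qquad A\ln\ln N\le b\le3A\ln\ln N,$$

so that $2^{n_1}b$ and $2^{n_2+1}K$ both lie between $(1-6\varepsilon_0)N$ and $(1-5\varepsilon_0)N$. This is done by fixing the powers of two first and rounding down. Put $T=\tau\sqrt b$ and $\Gamma=\gamma\sqrt b$.

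**Auxiliary store.** Take $K=1$ and $b=\lceil A'\ln^2N\rceil$, with $A'$ a large constant. Let $2^{n_1}b$ and $2^{n_2+1}$ lie between $\varepsilon_0N/4$ and $\varepsilon_0N/2$. Put $\Gamma=b/(40\sqrt{\ln N})$ and $T=5\Gamma$.

In both stores $\Gamma\to\infty$, $\Gamma=o(b)$ and $T>2\Gamma$.

The *key* of a pattern consists of its first $O(\ln^2N)$ components, split into disjoint parts. These are a selector $v$, a bit $y$, and a triple $(I,t,\zeta)$ for each of the two kinds of store. The selector has a bounded number of bits. It determines a layer $l(v)\in\{1,\dots,L-1\}$, each value having probability at most $(1+\varepsilon_0)/(L-1)$.

In each of the two stores after layer $l(v)$, the example is sent to the block $(I;y,t)$, with word $\zeta$. The network will output $y$ if a column of one of these two blocks is active, and $-y$ otherwise.

For use in section 5, we assume only the following about the examples.

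> **(R)** Each key bit, and the output $s$, defines a sequence indexed by $\mu$. These sequences are independent of each other and of the weights. Within each sequence, any $q=\lceil2\ln N\rceil$ or fewer terms are independent uniform signs.

Random examples satisfy (R). If $X$ is a sum of $q$-wise independent indicators with mean $\lambda$, then for integers $j\le q$ and $a>j$,

$$\mathbb P(X\ge a)\le\mathbb E\binom Xj\Big/\binom aj\le\Big(\frac\lambda{a-j}\Big)^j. \tag{11}$$

### 4.2 Assigning the units

Below we impose a bounded number of conditions on the weights alone, each of which holds with high probability. Weights satisfying all of them are called *typical*. The first condition is that all weights have modulus at most $\ln N$.

**Relays.** Let $R_{L+1}$ be the output unit. For $l=L,\dots,3$, choose a unit $R_l$ in layer $l$ whose weight to $R_{l+1}$ is at least 1. Half of the service units are set aside as candidates, so typically one exists.

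**Columns.** Put $\delta_0=1$ for binary weights and $\delta_0=\varepsilon_0$ for Gaussian weights. A pool unit in layer $l\ge2$ may serve as a column with label $y$ if its weight $J$ to $R_{l+1}$ satisfies $yJ\ge\delta_0$. This has probability at least $(1-\varepsilon_0)/2$. Typically there are enough such units, and we take the first ones. The two labels occur equally often, so by the law of large numbers the weights from all columns to $R_{l+1}$ typically sum to $o(N)$.

**Rows.** In layers $l\ge2$ the rows are fixed units of the pool. In layer 1 they have to be matched to the signs of the input weights.

Call a unit of layer 1 *regular* if all its weights from key inputs have modulus at least $\ln^{-3}N$. This has probability $1-o(1)$. Suppose a regular unit keeps the bonds from a set $E$ of key inputs. Typically, Lemma 1 lets every such unit draw from the clamped inputs the field

$$\min_{i\in E}|J_i|-\sum_{i\in E}|J_i|,$$

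with an error below $\ln^{-3}N$. The unit is then active exactly when $\xi_i=\operatorname{sgn}J_i$ for all $i\in E$.

As group $I$, take $b$ regular pool units whose weights from the address inputs have the sign pattern $I$. The $i$th of them is made active exactly when the address is $I$ and $\zeta_i=e_i$, where $e_i$ is the sign of its weight from that input. In the blocks of this group we replace the word by $(e_i\zeta_i)_i$, which does not change its distribution.

If fewer than $b$ suitable units exist, the group is *deficient* and stays empty. The mean number of suitable units is at least $(1+\varepsilon_0)b$, so this has probability $e^{-\Omega(b)}$. Typically no auxiliary group is deficient.

None of these choices looks at a weight between two pool units. The weights inside the blocks are therefore still independent, with their original distribution.

### 4.3 Diluting the blocks

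**Main blocks.** The targets are the examples with $s=y$. Put $p_0=\lfloor(S(c)-\varepsilon_0)Kb\rfloor$. If at most $p_0$ examples are sent to a block, we try all $2^{Kb}$ masks and select an admissible one of concentration within $\varepsilon_0$ of $c$.

The block *fails* if it receives more examples, if no such mask exists, or if its row group is deficient. In a failed block all bonds are removed, and the examples sent to it are called *exceptions*. The empty mask is admissible when no word is regarded as a target.

Let $f$ be the probability, given the weights of a block, that $p_0$ random words admit no suitable mask. Set $f=1$ for a deficient group. By the Proposition, $\mathbb Ef\le e^{-\Omega(b)}$. By Markov's inequality, the average of $f$ over all blocks is typically $e^{-\Omega(b)}$.

Fix typical weights. For small $\varepsilon_0$, the number $X$ of examples sent to a block has mean at most

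$$\frac{1+\varepsilon_0}{L-1}\,\frac{p}{2^{n_1+n_2+1}}\le(S(c)-3\varepsilon_0)Kb.$$

Inequality (11) with $j=\lfloor\varepsilon_0Kb\rfloor$ gives $\mathbb P(X>p_0)\le e^{-\Omega(b)}$. By Cauchy–Schwarz, $\mathbb E[X;X>p_0]$ is also $e^{-\Omega(b)}$.

Now condition on the assignment of examples to blocks. Since $p_0\le q$, assumption (R) makes the words and outputs in a block with $X\le p_0$ fully independent. That block therefore fails with probability at most $f$.

Summing over blocks, the expected number of exceptions is at most $N^2e^{-\beta b}$, where $\beta>0$ does not depend on $A$. Choose $A\ge2/\beta$. Then with high probability there are at most $N^2/\ln^{3/2}N$ exceptions, and only a fraction $o(1)$ of the main blocks fails.

**Auxiliary blocks.** The targets are the exceptions with $s=y$. The auxiliary triples $(I,t,\zeta)$ are independent of everything used so far, and $2^{n_1+n_2}$ is of order $N^2/\ln^2N$. So the mean number of targets in a block is $O(\sqrt{\ln N})$. By (11) with $j=\lfloor\frac12\ln N\rfloor$, with high probability no block has more than $\ln N$ targets.

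In a block with targets $\zeta^1,\dots,\zeta^a$ we apply the rule of [5] to the targets alone:

$$c_i=1\Big\{J_i\sum_{\mu\le a}\zeta_i^\mu>0\Big\}. \tag{12}$$

Average over weights and words. The field on an independent word has mean zero, and so does the field on $\mathbf 1$. By Khintchine's inequality, the field on a target has mean

$$b\,\mathbb E[J_+]\,\frac1a\,\mathbb E\Big|\sum_{\mu\le a}\zeta_1^\mu\Big|\ge\frac b{4\sqrt a}\ge10\,\Gamma .$$

Each field is a sum of $b$ independent terms of modulus at most $|J_i|$. It deviates from its mean by more than $\Gamma$ with probability at most $2e^{-\Omega(\Gamma^2/b)}$, which is below $N^{-10}$ for large $A'$.

There are $O(N^2)$ blocks. By Markov's inequality, typically the same deviation probabilities, conditional on the weights, are below $N^{-6}$ for every block and every $a\le\ln N$. Each field involves at most $a+1\le q$ words, so (R) supplies the independence we used. A union bound over examples and blocks shows that with high probability all auxiliary masks are admissible.

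At this point every block has an admissible mask. An example with $s=y$ is a target in one of its two blocks, and an example with $s=-y$ is a target in neither.

### 4.4 Routing the patterns

A *line* is the indicator of an event $\{v=v_0,\ x=e\}$, where $x$ is a key bit outside $v$ and $e=\pm1$. There are $O(\ln^2N)$ lines. In every hidden layer, each line is carried by a *bundle* of $\lceil\sqrt N\rceil$ service units, each of which represents it up to a known sign.

In layer 1 we reserve $\lceil N^{2/3}\rceil$ candidates per line. Typically enough of them are regular and have the required signs. In later layers each unit of a bundle keeps a single bond from the corresponding bundle below. The constant units copy a clamped input in the same way.

The signs of these copies are independent of their outgoing weights, which are symmetric. So typically Lemma 1 holds for every unit and every bundle in the preceding layer, including the bundle of constant units. Any unit beyond layer 1 can therefore be given an additional field

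$$\lambda_0+\sum_{\text{lines }\chi}\lambda_\chi\,\chi,\qquad|\lambda_0|\le\varepsilon_0N/20,\quad|\lambda_\chi|\le N^{1/4}. \tag{13}$$

For Gaussian weights the error is $o(1)$. For binary weights there is no error, provided $\lambda_0$ is an integer and the $\lambda_\chi$ are even integers. This will always be the case. Note that $1\{v=v_0\}$ is a sum of two lines.

**Pool units.** Let $j$ be a pool unit of layer $l\ge2$. If it is a column, its field from the rows below is

$$G_j-\sum_IF_{I,j}(\mathbf 1),\qquad G_j=2\sum_{i\text{ active row}}c_{ji}J_{ji},$$

where $F_{I,j}$ is its block field from group $I$. Otherwise put $G_j=0$. By (3), the constant term has modulus at most $N\Gamma/b=o(N)$, and we cancel it with $\lambda_0$.

Let $D$ and $\tilde T$ be even integers nearest to $\ln^4N$ and to $T$. Using (13), we add to $G_j$ the following field.

| Case | Added field |
|---|---|
| $l(v)=l$, and $j$ is row $i$ of group $I_0$ | $D-2D\times$ (number of bits violating $I=I_0$, $\zeta_i=1$) |
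| $l(v)=l-1$, and $j$ is a column of group $(y_0,t_0)$ | $-\tilde T-2D\times$ (number of bits violating $y=y_0$, $t=t_0$) |
| otherwise | $-D$ |

Say that a layer *displays* the key if its active pool units are exactly the rows $i$ with $\zeta_i=1$ in the two addressed groups. Layer 1 always displays the key. By induction on $l\ge2$:

- layer $l$ displays the key if $l=l(v)$;
- only columns of the two addressed groups can be active if $l=l(v)+1$;
- no pool unit is active otherwise.

Indeed, in every case the preceding layer has $O(\ln^2N)$ active pool units. Hence $|G_j|=O(\ln^3N)$, which is dominated by $D$.

For an addressed column in layer $l(v)+1$ we have $G_j=F_{I,j}(\zeta)+F_{I,j}(\mathbf 1)$. Its total field is thus

$$F_{I,j}(\zeta)+F_{I,j}(\mathbf 1)-\tilde T+o(1).$$

By (3) and $\Gamma\to\infty$, some column of an addressed block is active exactly when the example is a target there. So layer $l(v)+1$ contains an active column exactly when $s=y$.

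**Relays.** The unit $R_l$ keeps its bonds from all columns of layer $l-1$ and, if $l\ge4$, from $R_{l-1}$. We cancel the resulting constant, which is $o(N)$. What remains is twice the sum of the weights from the active units among them. To this we add

$$-D-1\ \text{ if }l(v)>l-2,\qquad-\delta_0y\ \text{ if }l(v)=l-2,\qquad-1\ \text{ if }l(v)<l-2 .$$

For binary weights this is $-1$ plus an even combination of lines, as (13) requires.

In the first case $R_l$ is inactive. In the second case $R_{l-1}$, if present, is inactive, and the field is

$$y\Big(2\sum_{\text{active columns}}|J|-\delta_0\Big)+o(1).$$

Its sign is $y$ if some column is active and $-y$ otherwise, so $R_l=s$. In the third case no column of layer $l-1$ is active, and $R_l$ copies $R_{l-1}$.

Since $l(v)\le L-1$, the output $R_{L+1}$ equals $s$ on every example. All bonds not mentioned are removed.

### 4.5 Concentration and running time

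The successful main blocks contain all but a fraction $12\varepsilon_0+o(1)$ of the bonds. The concentration is therefore within $13\varepsilon_0+o(1)<\varepsilon$ of $c$.

Reading the keys and applying (12) take $O(W\ln^2N)$ steps, and the subset sums take $O(N^2\ln N)$. Each of the $O(N^2)$ searches tests $2^{Kb}=(\ln N)^{O(1)}$ masks on $O(\ln\ln N)$ words. This gives the running time, and together with (2) it proves Theorem 1. ∎

## 5. Arbitrary input–output relations

Section 4 used the randomness of the examples only through (R), and typicality is a property of the weights alone. Arbitrary examples can therefore be stored if the network first computes pseudo-random keys.

Consider the *extended network*. It has $d\le N^{1/8}$ pattern inputs and one clamped input. These are followed by seven hidden layers of width $\lceil N^{3/4}\rceil$, then $L$ layers of width $N$, then three more of width $\lceil N^{3/4}\rceil$, and finally the output. Again $W=(1+o(1))(L-1)N^2$.

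**Theorem 2.** *Fix $L\ge2$, $0<c<1$ and $0<\varepsilon<S(c)$. With high probability, the binary or Gaussian weights of the extended network have the following property. For every set of $p\le(S(c)-\varepsilon)W$ distinct patterns in $\{\pm1\}^d$ and every choice of outputs, some mask of concentration within $\varepsilon$ of $c$ stores all the examples. A randomized algorithm finds such a mask with probability $1-o(1)$, using at most $dW(\ln W)^C$ operations.*

*Proof.* We first construct the keys, by Siegel's method of table lookups with unique neighbours [20]. Regard the patterns as vectors over $\mathbb F_2$. Let $g_1,\dots,g_r$, with $r=\lceil4q\log_2N\rceil$, be independent uniformly random linear maps to $\mathbb F_2^u$, where $2q\le2^u<4q$.

One such map separates a given pattern from $q-1$ given others with probability at least $1/2$. There are at most $p^q\le N^{3q}$ such configurations. So with probability at least $1-N^{-q}$, each of them is separated by some $g_a$. Fix maps with this property.

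Define every key bit, and one further bit $z$, by an expression

$$\prod_{a\le r}\Theta_a(g_a(\xi)), \tag{14}$$

with its own tables $\Theta_a$ of independent uniform signs. Among any $q$ or fewer patterns, each uses a table entry that none of the others uses. Their values (14) are thus independent and uniform. Hence the keys and the modified outputs $s^\mu z(\xi^\mu)$ satisfy (R).

Next we compute these bits by a threshold circuit. A parity takes two layers. The first has the gates "at least $j$ of the bits are set", for all $j$, and the second takes the alternating sum of their indicators. The seven front layers are used as follows.

| Layers | Gates |
|---|---|
| 1 | copies of the inputs |
| 2, 3 | the bits of all $g_a(\xi)$ |
| 4 | the indicators of $g_a(\xi)=x$, for all $a$ and $x$ |
| 5, 6 | the products (14), as parities of these indicators |
| 7 | the lines of section 4.4, and $z$ |

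Every layer also carries a constant. It has $O(d\ln^3N+\ln^4N)\le N^{1/7}$ gates. Each gate is the sign of a nonvanishing integer expression in the $\pm1$ values of the preceding gates, with coefficients in $\{0,\pm1\}$ and a constant term $O(N^{1/7})$.

Divide the narrow layers into bundles of $\lceil\sqrt N\rceil$ units, in advance, and represent each gate by one bundle. Copies keep a single bond. For all other gates, Lemma 1 produces the required field, exactly for binary weights and with error $O(N^{1/7-1/6})=o(1)$ for Gaussian ones. The validity of Lemma 1 for all units and bundles is one more condition on the weights. It does not depend on the examples or on the hash functions.

In the wide layers we carry out section 4 for the outputs $s^\mu z(\xi^\mu)$, and pass $z$ along in a further bundle. The first wide layer now copies its lines and constants from layer 7. Its rows are driven by the first and third cases of the table in section 4.4. These fields are only polylogarithmic, so the bundles of layer 7 can supply them, and no group is deficient.

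The last relay is a fixed unit of the first narrow layer after the wide ones. On each example it takes the value $sz$. The next layer copies it to a bundle. The last hidden layer tests whether the relay and $z$ are both $+1$, and whether they are both $-1$. The output is the OR of these two tests, which equals $sz\cdot z=s$.

For typical weights and any examples, this procedure succeeds with probability $1-o(1)$ over the hash functions. In particular a mask exists. The narrow layers change the concentration by $o(1)$, and evaluating the keys takes $pd(\ln N)^{O(1)}$ operations. ∎

Take $L=2$, $c=1/2$ and all $2^n$ patterns of dimension $d=n$. This gives the following statement.

**Corollary.** *For every $\varepsilon>0$ and all large $n$, there is a fully connected architecture with one clamped input, twelve hidden layers and at most $(1+\varepsilon)2^n$ bonds with the following property. If its weights are random binary or Gaussian, then with probability tending to one every Boolean function of $n$ variables is obtained from it by removing bonds.*

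The constant is optimal, since fewer than $2^n$ bonds allow fewer than $2^{2^n}$ masks.

## 6. Conclusion

For networks with a fixed number $L\ge2$ of hidden layers, much wider than the input, the capacity of learning by dilution equals the entropy $S(c)$ of the masks. Three limitations reported for the perceptron in [5] disappear. The maximum is one bit per bond and lies at $c=1/2$, Gaussian weights are as good as binary ones, and every load below capacity is reached in nearly linear time. With a few narrow layers added, the same load is reached for arbitrary distinct binary patterns and arbitrary outputs.

The results are asymptotic. The exponent of the logarithm in the running time grows rapidly as $\varepsilon\to0$, and the algorithm is not proposed as a practical or biological rule. It stores the examples in the bonds between hidden layers, so it does not settle the algorithmic problem for the perceptron or for one hidden layer. Whether the bonds leaving a wide input layer can also be used at full efficiency in polynomial time remains open.
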